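\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Mf}[2]{M^{(#1)}_{#2,\mathrm{full}}}
\newcommand{\Mp}[2]{M^{(#1)}_{#2,\mathrm{proj}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Lifting tomographic moments beyond the projection dimension}
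\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let an object $f$ on $\R^n$ be observed through $m$-dimensional tomographic projections in uniformly random orientations. Balanov, Bendory and Edidin showed that the $d$-th moment of the projections determines the full $d$-th invariant moment of $f$ when $d\le m$. We extend this range to
\[
 d\le d_*(m)=m+\Big\lfloor \tfrac12\big(1+\sqrt{8m+1}\big)\Big\rfloor ,
\]
the Ledermann bound of factor analysis. The extension holds, in every dimension $n$, for all objects carried by a bounded null set of concentric spheres, and for all objects whose angular degrees can be separated by radial filters. No genericity or angular bandlimit is assumed. For point masses there is no restriction on $d$. We also prove that both thresholds are sharp: for unrestricted objects, $d\le m$ cannot be improved for any $n>m$, and for the two classes above, $d_*(m)$ is the best bound independent of $n$. In particular, cryo-EM images determine the third and fourth $\Or(3)$-invariant moments of every truncated spherical Bessel expansion, and of every mixture of such volumes, from their moments of the same order. For mixtures this fails at order five.
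\end{abstract}

\section{Introduction}

In tomography with unknown viewing directions, one observes
\begin{align}
 Y=P(R\cdot f)+\xi, \label{eq:model}
\end{align}
where $f$ is an object on $\R^n$, $R$ is a Haar-distributed rotation, $P$ integrates out $n-m$ coordinates, and $\xi$ is noise. The case $(n,m)=(3,2)$ is the basic model of cryo-electron microscopy (cryo-EM). At high noise, the number of observations needed to tell two objects apart is governed by the first order at which their moments differ~\cite{bandeira,fan}. These moments are much easier to analyze in the unprojected model
\begin{align}
 Y=R\cdot f+\xi, \label{eq:unprojected}
\end{align}
where the $d$-th moment lists all invariants of degree $d$. It is therefore useful to know when a moment of~\eqref{eq:model} can be \emph{lifted} to the moment of~\eqref{eq:unprojected} of the same order.

Kam~\cite{kam} lifted the second moment in cryo-EM. Balanov, Bendory and Edidin~\cite[Theorem~3.1]{bbe} lifted the $d$-th moment for all $d\le m<n$, using the fact that $d$ frequencies then fit in one central slice. They left the regime $d>m$ open, and asked which invariants remain visible there. For cryo-EM, that regime contains every moment that can resolve the ambiguities left by the second.

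Work on orders $d>m$ has concentrated on recovering \emph{generic} objects in finite-dimensional models. The third cryo-EM moment identifies a generic volume locally~\cite{bandeira,fan}. Recently, Balanov et al.~\cite{provable} proved global recovery of a generic bandlimited volume when the numbers $S_\ell$ of Fourier shells in degree $\ell$ satisfy $S_\ell-S_{\ell+2}\ge3$. They also describe an earlier result (their reference~[20]) that assumes full rank of the concatenated coefficient matrices of each parity. Generic sparse molecules are determined by the second moment~\cite{sparse}. Results of this kind leave out non-generic objects, such as symmetric ones, for which orders above three may be needed.

Here we study the lifting problem itself for $d>m$. Put
\begin{align}
 d_*(m)=\max\Big\{d\ge m:\ \binom{d-m}{2}\le m\Big\}=m+\Big\lfloor \frac{1+\sqrt{8m+1}}{2}\Big\rfloor , \label{eq:dstar}
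\end{align}
so that $d_*(1)=3$, $d_*(2)=4$, $d_*(3)=6$ and $d_*(6)=10$. Theorems~\ref{thm:main} and~\ref{thm:sharp} determine exactly the orders that can be lifted in all dimensions $n>m$:
\begin{center}
\begin{tabular}{ll}
\hline
Objects & Lifting holds if and only if\\
\hline
unrestricted & $d\le m$ \ (``if'' is due to~\cite{bbe})\\
radially singular, or in a separated model & $d\le d_*(m)$\\
point masses in a bounded set & $d$ is arbitrary\\
\hline
\end{tabular}
\end{center}
Radially singular objects include all measures on finitely many concentric spheres in real space. Separated models include the spherical Bessel expansions used in cryo-EM~\cite{levin}. For $m\ge2$ the result extends to a class that contains a dense $G_\delta$ subset of $L^1$ of a ball. Moreover, once the second moment is also given, uniqueness holds against arbitrary competing objects. Since projections cannot detect handedness, full moments are always averaged over $\Or(n)$.

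The idea is as follows. A Gaussian average turns the full moment into a Laplace transform, which is a function of a symmetric $d\times d$ matrix $G$. The projections reveal this function on positive semidefinite matrices of rank at most $m$, a set that has interior only when $d\le m$. We show that if the radii of the object fill only a null set, then the function is also revealed after \emph{any change of the diagonal} of $G$. Matrices of the form ``rank $m$ plus diagonal'' make up the factor analysis model, and this set has interior exactly when $d\le d_*(m)$~\cite{ledermann,dss}.

\section{Preliminaries}

\paragraph{Notation.}
Throughout, $1\le m<n$. A tuple $(\omega_1,\dots,\omega_d)$ of vectors in $\R^n$ is identified with a matrix $\Omega\in\R^{n\times d}$, and $\cZ_k$ is the set of tuples of rank at most $k$. Among real symmetric $d\times d$ matrices, $\cD$ denotes the diagonal ones, and $\cP_m=\{\Lambda^\top\Lambda:\Lambda\in\R^{m\times d}\}$, with $\cP_0=\{0\}$. We write $H_\ell$ for the complex harmonic polynomials that are homogeneous of degree $\ell$, and identify them with functions on $S^{n-1}$. The sphere carries its uniform probability measure, and $\pi_\ell$ is the orthogonal projection onto $H_\ell$. For continuous functions $h_j$ on $\R^n$, or on $S^{n-1}$, set
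\[
 [h_1,\dots,h_d](\omega_1,\dots,\omega_d)=\E_{R\sim \mathrm{Haar}(\Or(n))}\prod_{j=1}^d h_j(R\omega_j).
\]

\subsection{Observation model and moment tensors}

An \emph{object} is a finite real signed measure $f$ on $\R^n$, for instance an integrable function. Its Fourier transform is $\widehat f(\omega)=\int e^{-i\langle\omega,x\rangle}df(x)$. As in~\cite{bbe}, we work with population moments from which the noise has been removed. With $\iota(\eta)=(\eta,0)$ for $\eta\in\R^m$, the Fourier slice theorem reads $\widehat{P(R\cdot f)}(\eta)=\widehat f(R^{-1}\iota(\eta))$.

\begin{definition}[Full and projected moments]
For $d\ge1$, let
\[
 \Mf{d}{f}=[\widehat f,\dots,\widehat f\,],\qquad
 \Mp{d}{f}(\eta_1,\dots,\eta_d)=\E_{R\sim\mathrm{Haar}(\SO(n))}\prod_{j=1}^d\widehat f(R^{-1}\iota(\eta_j)).
\]
A \emph{mixture} is a probability distribution on finitely many objects. Its moments are the corresponding averages of their moments.
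\end{definition}

A tuple of rank less than $n$ is fixed by a reflection, so its averages over $\Or(n)$ and $\SO(n)$ agree. Hence $\Mf{d}{f}$ is the full moment of~\cite{bbe} whenever $d<n$. For $d\ge n$, it omits only the part of that moment which changes sign when $f$ is reflected. It also follows that $\Mp{d}{f}$ is the restriction of $\Mf{d}{f}$ to $\iota(\R^m)^d$. By invariance, as observed in~\cite{bbe},
\begin{align}
 \Mp{d}{f}=\Mp{d}{g}\quad\Longleftrightarrow\quad \Mf{d}{f}=\Mf{d}{g}\ \text{ on }\cZ_m. \label{eq:slice}
\end{align}

\subsection{Classes of objects}

For $r\in\R$, define $F^f_r(\theta)=\widehat f(r\theta)$ on $S^{n-1}$. A \emph{radial filter} is a finite combination $\alpha=\sum_i c_i\delta_{r_i}$ with $c_i\in\mathbb C$ and $r_i\in\R$, and we put $F^f_\alpha=\sum_i c_iF^f_{r_i}$. Any finite linearly independent family of functions of $r$ has a dual family of filters. Let $\cA$ be the space of functions on $S^{n-1}$ with
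\[
 \|h\|_\cA=\sum_{\ell\ge0}(\dim H_\ell)^{1/2}\|\pi_\ell h\|_{L^2}<\infty .
\]
It contains the smooth functions, and $\sum_\ell\|\pi_\ell h\|_\infty\le\|h\|_\cA$ by the addition theorem.

\begin{definition}\label{def:classes}
\begin{enumerate}
\item An object is \emph{radially singular} if it is concentrated on $\{x:|x|\in N\}$ for some bounded Borel set $N\subset[0,\infty)$ of Lebesgue measure zero.
\item Fix finitely many continuous functions $\psi_{\ell s}$ on $(0,\infty)$. Assume that those with even $\ell$ are linearly independent, and likewise those with odd $\ell$. The associated \emph{separated model} consists of all $f$ with
\begin{align}
 \widehat f(r\theta)=\sum_{\ell\le L}\sum_{s\le S_\ell}\psi_{\ell s}(r)\,h_{\ell s}(\theta),\qquad h_{\ell s}\in H_\ell . \label{eq:separated}
\end{align}
\item An object $f$ is \emph{degree-separated} if all $F_r^f$ lie in $\cA$ and their closed linear span contains $\pi_\ell F^f_r$ for all $\ell$ and $r$.
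\end{enumerate}
\end{definition}

Formula~\eqref{eq:separated} holds also for $r<0$ if we set $\psi_{\ell s}(-r)=(-1)^\ell\psi_{\ell s}(r)$. The extended functions are linearly independent. Thus there are filters $\alpha_{\ell s}$, depending only on the model, such that
\begin{align}
 F^f_{\alpha_{\ell s}}=h_{\ell s}. \label{eq:dual}
\end{align}
In particular, every member of a separated model is degree-separated. Our arguments for these two classes use only that $\widehat f$ is continuous and $\widehat f(-\omega)=\overline{\widehat f(\omega)}$. They therefore apply to such expansions even if $f$ is not integrable.

The main example comes from the Funk--Hecke formula. The measure with density $h(x/\rho)$, $h\in H_\ell$, on the sphere of radius $\rho>0$ has Fourier transform equal to a nonzero constant times $B_{\ell,\rho}(r)h(\theta)$, where
\begin{align}
 B_{\ell,\rho}(r)=\int_{-1}^1e^{-i\rho rt}\,C_\ell(t)(1-t^2)^{(n-3)/2}\,dt \label{eq:bessel}
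\end{align}
and $C_\ell$ is the Gegenbauer polynomial of degree $\ell$ for $S^{n-1}$, with $C_\ell(1)=1$. The functions $B_{\ell,\rho}$ are linearly independent on every interval. Indeed, a relation extends to $\R$ by analyticity. After Fourier inversion, only the terms with the largest $\rho$ survive just below the point $\rho$, and these involve polynomials of distinct degrees. For $n=3$, $B_{\ell,\rho}(r)$ is a multiple of the spherical Bessel function $j_\ell(\rho r)$. So the truncated spherical Bessel expansions of~\cite{levin}, in which $\psi_{\ell s}(r)=j_\ell(z_{\ell s}r)\mathbf 1_{r\le1}$ and $z_{\ell s}$ are the positive zeros of $j_\ell$, form a separated model for every truncation.

\begin{remark}[Size of the degree-separated class]
Let $B$ be the unit ball. The degree-separated objects contain a dense $G_\delta$ subset of $L^1(B)$. To see this, fix a real harmonic $Y$ and $k\ge1$, and consider the set of $f$ with $\|F^f_\alpha-Y\|_\cA<1/k$ for some $\alpha$. It is open, because $f\mapsto F^f_\alpha$ is bounded from $L^1(B)$ to $\cA$. Finite sums $f_0=\sum_i\phi_i(|x|)Y_i(x)$ with harmonic $Y_i$ are dense, and have $F_r^{f_0}=\sum_i\psi_i(r)Y_i$. Choose $\phi$ so that the Fourier transform $\psi(r)Y(\theta)$ of $\phi(|x|)Y(x)$ has $\psi\notin\operatorname{span}\{\psi_i\}$. Then $f=f_0+\varepsilon\phi Y$ has $F_\alpha^f=Y$ for some $\alpha$, so the set is dense. Now intersect over $k$ and over a basis of harmonics.
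\end{remark}

\subsection{Gaussian averages and the Ledermann bound}

We need two classical facts, whose short proofs we include. The first is a form of the completeness of the Wishart family. Below, $Z$ is a matrix with $n$ rows and independent standard Gaussian entries.

\begin{lem}[Gaussian averages]\label{lem:gauss}
Let $Q$ be a continuous $\Or(n)$-invariant function of polynomial growth on $\R^{n\times d}$, and let $1\le k\le n$. Then $Q=0$ on $\cZ_k$ if and only if $\E\,Q(Z\Lambda)=0$ for all $\Lambda\in\R^{k\times d}$.
\end{lem}

\begin{proof}
Since $\cZ_k=\{W\Lambda:W\in\R^{n\times k},\ \Lambda\in\R^{k\times d}\}$, one direction is clear. For the other, fix $\Lambda$ and apply the hypothesis to $A\Lambda$ for all invertible $A$. This gives
\[
 \int Q(W\Lambda)\,e^{-\tr(CW^\top W)/2}\,dW=0
\]
for every positive definite $C=(A^\top A)^{-1}$. Thus the image of $Q(W\Lambda)e^{-\tr(W^\top W)/2}dW$ under $W\mapsto W^\top W$ has a Laplace transform that vanishes near the origin, and so it is the zero measure. By invariance, $Q(W\Lambda)$ is a function of $W^\top W$. It therefore vanishes for almost every $W$, and by continuity for all $W$.
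\end{proof}

The second fact goes back to Ledermann~\cite{ledermann}; see~\cite[Theorem~2]{dss}.

\begin{lem}[Ledermann bound]\label{lem:ledermann}
If $d\le d_*(m)$, then $\cP_m+\cD$ has nonempty interior among the symmetric matrices. If $d>d_*(m)$, then some nonzero real polynomial in the off-diagonal entries vanishes on $\cP_m$.
\end{lem}

\begin{proof}
For $d\le m$, $\cP_m$ is the whole semidefinite cone. Let $k=d-m>0$, and suppose $\binom k2\le m$, that is, $\binom{k+1}2\le d$. Choose $U\in\R^{d\times k}$ whose rows include all $e_i$ and all $e_i+e_j$, $i<j$. Choose $\Lambda\in\R^{m\times d}$ whose kernel is the range of $U$. A symmetric $S$ orthogonal to the range of the differential of $(\Lambda,D)\mapsto\Lambda^\top\Lambda+D$ has zero diagonal and satisfies $\Lambda S=0$. Hence $S=UCU^\top$ with $C$ symmetric, and $u^\top Cu=0$ for each row $u$ of $U$. This forces $C=0$, so the differential is onto.

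Conversely, the QR decomposition shows that $\cP_m$ is a polynomial image of a space of dimension $dm-\binom m2=\binom d2-\binom k2+m$. If $\binom k2>m$, the $\binom d2$ off-diagonal entries are therefore algebraically dependent on $\cP_m$.
\end{proof}

\section{Main results}

We first prove the lifting theorem and draw its consequences for orbit recovery. We then show that the thresholds are sharp, and finish with an algorithm.

\subsection{Moment equivalence up to the Ledermann bound}

\begin{thm}[Lifting beyond the projection dimension]\label{thm:main}
Let $1\le m<n$, and let $f,g$ be objects with $\Mp{d}{f}=\Mp{d}{g}$. Then $\Mf{d}{f}=\Mf{d}{g}$ on all of $(\R^n)^d$ in each of the following cases.
\begin{enumerate}
\item $d\le d_*(m)$, and $f,g$ are both radially singular or lie in a common separated model.
\item $d\le d_*(m)$, $m\ge2$, $f$ is radially singular or degree-separated, and $g$ is any object with $\Mp{2}{g}=\Mp{2}{f}$.
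\item $d$ is arbitrary, and $f,g$ are purely atomic with bounded support.
\end{enumerate}
Parts 1 and 3 also hold for mixtures of such objects.
\end{thm}

If $d\ge2$ and $f,g$ have positive total mass, the condition on second moments in part~2 is automatic: set frequencies equal to zero in the $d$-th moment.

The proof rests on a uniqueness property of transforms that vanish on a hyperbola. It is in the spirit of the Heisenberg uniqueness pairs of~\cite{hmr}, although there the hyperbola carries the measure.

\begin{lem}\label{lem:hyperbola}
Let $\mu$ be a finite signed measure on $[0,b]^2$ that is concentrated on $N\times[0,b]$, where $N$ is a Borel set of Lebesgue measure zero. If $\int e^{-sx-y/s}\,d\mu(x,y)=0$ for all $s>0$, then $\mu=0$.
\end{lem}

\begin{proof}
Let $\mu_k$ be the $x$-marginal of $\frac{(-y)^k}{k!}\mu$. It is concentrated on $N$, and $\|\mu_k\|\le\|\mu\|b^k/k!$. Expanding $e^{-y/s}$ gives
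\begin{align}
 \sum_{k\ge0}s^{-k}\int e^{-sx}\,d\mu_k(x)=0,\qquad s>0. \label{eq:series}
\end{align}
Suppose that some $\mu_k$ is nonzero, and let $p$ be the least such index. For $x\ge0$ put
\[
 u(x)=\sum_{j\ge1}\int_{[0,x]}\frac{(x-t)^{j-1}}{(j-1)!}\,d\mu_{p+j}(t).
\]
The sum of the absolute values of the terms is at most $\|\mu\|e^be^x$. For $s>1$ we may thus take the Laplace transform term by term, and the $j$-th term gives $s^{-j}\int e^{-st}d\mu_{p+j}(t)$. Multiplying~\eqref{eq:series} by $s^p$, we obtain
\[
 \int e^{-sx}\,d\mu_p(x)=-\int_0^\infty e^{-sx}u(x)\,dx,\qquad s>1.
\]
By uniqueness of the Laplace transform, $\mu_p=-u\,dx$. So $\mu_p$ is both absolutely continuous and concentrated on $N$, and hence is zero, a contradiction. Therefore all $\mu_k$ vanish, so $\mu$ annihilates all polynomials, and $\mu=0$.
\end{proof}

For a compactly supported finite signed measure $T$ on $\R^{n\times d}$, define
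\[
 \cL_T(G)=\int e^{-\tr(GX^\top X)/2}\,dT(X).
\]
This is a real-analytic function on the space of all symmetric $d\times d$ matrices. The formula for the Gaussian characteristic function gives
\begin{align}
 \E\,\widehat T(Z\Lambda)=\cL_T(\Lambda^\top\Lambda). \label{eq:laplace}
\end{align}
Call $v\in\R^d$ a \emph{singular direction} of $T$ if there is a Borel null set $N\subset[0,\infty)$ such that $|Xv|\in N$ for $|T|$-almost every $X$. The next proposition is the key step.

\begin{prop}[Propagation along singular directions]\label{prop:propagation}
Let $T$ be as above and $\Or(n)$-invariant. Let $v_1,\dots,v_k$ be singular directions of $T$, and let $\mathcal S=\operatorname{span}\{v_iv_i^\top\}$. Then
\[
 \widehat T=0\ \text{ on }\cZ_m\quad\Longleftrightarrow\quad \cL_T=0\ \text{ on }\cP_m+\mathcal S .
\]
If this holds and $\cP_m+\mathcal S$ has nonempty interior, then $T=0$.
\end{prop}

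\begin{proof}
By Lemma~\ref{lem:gauss} and~\eqref{eq:laplace}, $\widehat T$ vanishes on $\cZ_m$ if and only if $\cL_T$ vanishes on $\cP_m$. Assume this, and let $v$ be a singular direction. Fix $a\in\R^d$ and $G'\in\cP_{m-1}$, and put $K=G'+va^\top+av^\top$. For every $s>0$,
\[
 K+s\,vv^\top+s^{-1}aa^\top=G'+\big(s^{1/2}v+s^{-1/2}a\big)\big(s^{1/2}v+s^{-1/2}a\big)^\top\in\cP_m .
\]
Let $\mu$ be the image of $e^{-\tr(KX^\top X)/2}\,dT(X)$ under $X\mapsto(\frac12|Xv|^2,\frac12|Xa|^2)$. Then
\[
 \int e^{-sx-ty}\,d\mu(x,y)=\cL_T\big(K+s\,vv^\top+t\,aa^\top\big),\qquad s,t\in\R .
\]
The right side vanishes when $s>0$ and $t=1/s$. Since $v$ is singular, Lemma~\ref{lem:hyperbola} applies and gives $\mu=0$. So the right side vanishes for all $s,t$. Taking $t=1$ and $s=1+c$ yields
\[
 \cL_T\big(G'+(a+v)(a+v)^\top+c\,vv^\top\big)=0,\qquad c\in\R .
\]
Every element of $\cP_m$ has the form $G'+(a+v)(a+v)^\top$. Hence $\cL_T$ vanishes on $\cP_m+\R\, vv^\top$.

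Equivalently, $\cL_{T'}$ vanishes on $\cP_m$ for each measure $T'=e^{-c|Xv|^2/2}T$. These measures have the same singular directions as $T$, so the step can be applied to $v_1,\dots,v_k$ in turn. This proves the equivalence. If $\cP_m+\mathcal S$ has interior, analyticity gives $\cL_T\equiv0$. Then $\widehat T\equiv0$ by~\eqref{eq:laplace} and Lemma~\ref{lem:gauss}, applied to $\cZ_n=\R^{n\times d}$.
\end{proof}

For $d\le m$ no singular direction is needed, and the proposition returns the theorem of~\cite{bbe} for compactly supported objects. For harmonic polynomials, the diagonal drops out for a simpler reason. Write $\Delta_{ij}=\langle\nabla_{\omega_i},\nabla_{\omega_j}\rangle$.

\begin{lem}\label{lem:harmonic}
Let $d\le d_*(m)$. If $Q\in H_{\ell_1}\otimes\dots\otimes H_{\ell_d}$ is $\Or(n)$-invariant and vanishes on all tuples of unit vectors in $\cZ_m$, then $Q=0$.
\end{lem}

\begin{proof}
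By homogeneity in each variable, $Q$ vanishes on $\cZ_m$. Wick's formula gives $\E\,Q(Z\Lambda)=w(\Lambda^\top\Lambda)$, where $w$ is the polynomial
\[
 w(G)=\Big(\exp\Big(\tfrac12\sum_{i,j}G_{ij}\Delta_{ij}\Big)Q\Big)(0).
\]
The operators $\Delta_{ij}$ commute and $\Delta_{jj}Q=0$, so $w$ does not depend on the diagonal of $G$. It vanishes on $\cP_m$, hence on $\cP_m+\cD$, hence identically by Lemma~\ref{lem:ledermann}. Lemma~\ref{lem:gauss} with $k=n$ gives $Q=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T_f^{(d)}=\E_{R\sim\mathrm{Haar}(\Or(n))}(R\cdot f)^{\otimes d}$. This is an invariant measure on $\R^{n\times d}$ with Fourier transform $\Mf{d}{f}$. Put $T=T_f^{(d)}-T_g^{(d)}$. By~\eqref{eq:slice}, $\widehat T=0$ on $\cZ_m$. By multilinearity, it also follows that
\begin{align}
 [F^f_{\alpha_1},\dots,F^f_{\alpha_d}]=[F^g_{\alpha_1},\dots,F^g_{\alpha_d}]\quad\text{on unit tuples in }\cZ_m \label{eq:filtered}
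\end{align}
for all filters $\alpha_1,\dots,\alpha_d$.

\emph{Part 1.} If $f$ and $g$ are radially singular, then $T$ has compact support and $e_1,\dots,e_d$ are singular directions. Proposition~\ref{prop:propagation} with $\mathcal S=\cD$, together with Lemma~\ref{lem:ledermann}, gives $T=0$. In a separated model, use the filters~\eqref{eq:dual} in~\eqref{eq:filtered}. By Lemma~\ref{lem:harmonic}, each bracket $[h_{\ell_1s_1},\dots,h_{\ell_ds_d}]$ is the same for $f$ and $g$. These brackets determine the full moment, since
\begin{align}
 \Mf{d}{f}(r_1\theta_1,\dots,r_d\theta_d)=\sum_{(\ell_j,s_j)_{j\le d}}\ \prod_{j=1}^d\psi_{\ell_js_j}(r_j)\cdot[h_{\ell_1s_1},\dots,h_{\ell_ds_d}](\theta_1,\dots,\theta_d). \label{eq:assemble}
\end{align}

\emph{Part 2.} Since $m\ge2$, every pair of vectors lies in $\cZ_m$, so $\Mf{2}{f}=\Mf{2}{g}$. Suppose first that $f$ is radially singular, with set of radii $N$. Let $g'$ be the restriction of $g$ to the invariant set $V=\{x:|x|\notin N\}$. Restricting the identity $T_f^{(2)}=T_g^{(2)}$ to $V\times V$ gives $T_{g'}^{(2)}=0$. Its Fourier transform at $(\omega,-\omega)$ is $\E|\widehat{g'}(R\omega)|^2$, so $g'=0$. Thus $g$ is radially singular, and part~1 applies.

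Now let $f$ be degree-separated. We have
\[
 \Mf{2}{f}(r\theta,-r'\theta')=\E\,F^f_r(R\theta)\overline{F^f_{r'}(R\theta')}.
\]
Applying $\pi_\ell$ in both variables and setting $\theta=\theta'$ produces $\langle\pi_\ell F^f_r,\pi_\ell F^f_{r'}\rangle$. These inner products are therefore the same for $f$ and $g$. Consequently, for all $\alpha,\ell,r$,
\[
 \|F^g_r\|_\cA=\|F_r^f\|_\cA,\qquad \|F^g_\alpha-\pi_\ell F^g_r\|_\cA=\|F^f_\alpha-\pi_\ell F^f_r\|_\cA .
\]
By hypothesis, there is a sequence of filters along which the last norm tends to zero. The same sequence then isolates $\pi_\ell F^g_r$, with uniform convergence. Passing to the limit in~\eqref{eq:filtered} gives
\[
 [\pi_{\ell_1}F^f_{r_1},\dots,\pi_{\ell_d}F^f_{r_d}]=[\pi_{\ell_1}F^g_{r_1},\dots,\pi_{\ell_d}F^g_{r_d}]
\]
on unit tuples in $\cZ_m$, and hence everywhere by Lemma~\ref{lem:harmonic}. The sum over $\ell_1,\dots,\ell_d$ converges absolutely and uniformly, and yields $\Mf{d}{f}=\Mf{d}{g}$.

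\emph{Part 3.} Here $T$ is concentrated on countably many $\Or(n)$-orbits, and $|Xv|$ is constant on each orbit. So every direction is singular, and Proposition~\ref{prop:propagation} applies with $\mathcal S$ equal to the space of all symmetric matrices.

The proofs of parts 1 and 3 are linear in the moments, so they apply to mixtures without change.
\end{proof}

The proof also says what remains visible above the threshold. For every $d$, two radially singular objects have the same projected $d$-th moment exactly when the transforms of $T_f^{(d)}$ and $T_g^{(d)}$ agree on the factor analysis model $\cP_m+\cD$. Up to the threshold, identifiability results pass from~\eqref{eq:unprojected} to~\eqref{eq:model} with no increase in order.

\begin{corollary}[Orbit recovery]\label{cor:orbit}
Let $\mathcal V$ be a family of radially singular objects, or a subset of a separated model, and let $d\le d_*(m)$. The projected moments of orders at most $d$ determine the $\Or(n)$-orbit of $f\in\mathcal V$ within $\mathcal V$ if and only if the full moments of these orders do.
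\end{corollary}

\begin{proof}
By~\eqref{eq:slice} and Theorem~\ref{thm:main}, the two lists of moments distinguish the same pairs in $\mathcal V$.
\end{proof}

For example, let $n\ge4$, $L\ge2$ and $S\ge(\dim H_L+\lceil L/2\rceil-1)/(L-1)$. By~\cite[Theorem~2.1]{spherical}, the invariants of degree at most three determine the $\Or(n)$-orbit of a generic $S$-tuple of real spherical functions of bandlimit $L$. Place these functions on $S$ concentric spheres in real space. Since $d_*(1)=3$, the orbit is then determined by three moments of the \emph{one-dimensional} projections. The theorem of~\cite{bbe} requires $m\ge3$ for this conclusion.

For $n=3$ we have $\Or(3)=\SO(3)\times\{\pm I\}$, so $\Mf{d}{f}$ is the real part of the Fourier moment averaged over $\SO(3)$. Since $d_*(2)=4$, Theorem~\ref{thm:main} extends Kam's relation by two orders.

\begin{corollary}[Third and fourth moments in cryo-EM]\label{cor:cryo}
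Let $(n,m)=(3,2)$ and $d\le4$. Within a truncated spherical Bessel model, and within the class of radially singular volumes, $\Mp{d}{f}$ determines $\Mf{d}{f}$ for every volume and for every mixture of volumes.
\end{corollary}

\begin{remark}[Radial blur]
Parts 1 and 3 of Theorem~\ref{thm:main} remain true if radially singular or atomic objects are convolved with a common nonzero radial kernel $\phi\in L^1(\R^n)$. Both moments are then multiplied by $\prod_j\widehat\phi(\omega_j)$. This factor is nonzero on an open subset of $\iota(\R^m)^d$, and the unblurred projected moments are analytic, so they agree. In particular, all orders can be lifted for finite combinations of translates of one Gaussian.
\end{remark}

\subsection{Sharpness of the thresholds}

The first two parts of the next theorem show that some hypothesis on the object is needed to go past $d=m$, and that compact support is not enough. The remaining parts show that $d_*(m)$ cannot be increased in Theorem~\ref{thm:main}, nor the order four in Corollary~\ref{cor:cryo}.

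\begin{thm}[Sharpness]\label{thm:sharp}
\begin{enumerate}
\item For all $n>m\ge1$, there are two real Schwartz functions whose projected moments agree at every order, while their full moments differ at every order $d>m$.
\item For all $n>m\ge1$, there are two nonnegative functions in $C_c^\infty(\R^n)$ whose projected moments agree up to order $m+2$, while their full moments of order $m+1$ differ.
\item Let $d>d_*(m)$. For all sufficiently large $n$, there are two radially singular objects in a common separated model whose projected moments agree up to order $d+1$, while their full moments of order $d$ differ.
\item For $(n,m)=(8,2)$, there are two radially singular objects in a common separated model whose projected moments agree at every order, while their full fifth moments differ.
\item For $(n,m)=(3,2)$, there are two mixtures of radially singular volumes whose projected moments agree up to order five, while their full fifth moments differ. The same holds in every spherical Bessel model with $S_2\ge5$.
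\end{enumerate}
\end{thm}

The examples use a parity twist, like that of Cai, F\"urer and Immerman~\cite{cfi} for graphs. Let $q\ge2$. Call a family of continuous functions $u_1,\dots,u_q$ \emph{twisted} if, for each $j\ge2$, some $\sigma_j\in\Or(n)$ changes the signs of $u_1$ and $u_j$ and fixes the other members.

\begin{lem}\label{lem:twist}
Let $u_0$ be radial, let $u_1,\dots,u_q$ be twisted, and suppose $\widehat{f_\pm}=u_0\pm u_1+u_2+\dots+u_q$. Then
\begin{align}
 \Mf{k}{f_+}-\Mf{k}{f_-}=2\sum_w[u_{w_1},\dots,u_{w_k}], \label{eq:twist}
\end{align}
where $w$ runs over the words in $\{0,\dots,q\}^k$ that contain each of $1,\dots,q$ an odd number of times.

Suppose further that $u_j(r\theta)=\psi_j(r)h_j(\theta)$ for $j\ge1$, with homogeneous polynomials $h_j$ and linearly independent functions $\psi_j$ on $(0,\infty)$. Put $Q=[h_1,\dots,h_q]$. If $Q\ne0$, the full moments of order $q$ differ. If $Q=0$ on $\cZ_m$, the projected moments agree up to order $q+1$.
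\end{lem}

\begin{proof}
Expand both moments. Only words with an odd number of $1$'s contribute to the difference. If such a word contains some $j\ge2$ an even number of times, the substitution $R\mapsto\sigma_jR$ negates its bracket, which is therefore zero. This proves~\eqref{eq:twist}. For $k\le q+1$, each remaining word contains each of $1,\dots,q$ exactly once. Its bracket is thus a product of radial factors and $Q$ with permuted arguments. This gives the last claim. For $k=q$, applying the filter dual to $\psi_j$ in the $j$-th variable, for each $j$, turns~\eqref{eq:twist} into $2Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In parts 1 and 2, let $q=m+1\le n$, and let $\sigma_j$ change the sign of the $j$-th coordinate, for $2\le j\le q$.

\emph{Part 1.} The matrices $-I,\sigma_2,\dots,\sigma_q$ are independent generators of a group $\Sigma\cong(\mathbb Z/2)^q$. Define characters by $\chi_i(-I)=1$, and $\chi_i(\sigma_j)=-1$ exactly when $i\in\{1,j\}$. Then $\chi_1\cdots\chi_q=1$. Choose $v_1,\dots,v_q\in\R^n$ with distinct norms such that
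\begin{itemize}
\item[(a)] $s_1v_1,\dots,s_qv_q$ are linearly independent for all $s_1,\dots,s_q\in\Sigma$;
\item[(b)] $\langle v_i,sv_j\rangle\ne\langle v_i,v_j\rangle$ for all $i\ne j$ and $s\in\Sigma\setminus\{I\}$.
\end{itemize}
These conditions exclude finitely many proper algebraic sets. Let $u_0\ge0$ be a smooth radial function supported in $\{|\omega|\le\varepsilon\}$, with $u_0(0)=1$, and put
\[
 u_j(\omega)=\sum_{s\in\Sigma}\chi_j(s)\,u_0(\omega-sv_j).
\]
These functions are real, even and twisted, so they define real Schwartz functions $f_\pm$. For small $\varepsilon$, (a) implies that no $m$-dimensional subspace meets the supports of all of $u_1,\dots,u_q$. Every term of~\eqref{eq:twist} then vanishes on $\cZ_m$, so all projected moments agree.

Since the norms of the $v_j$ are distinct and nonzero, for small $\varepsilon$ and every $d\ge q$ we have
\[
 \Mf{d}{f_\pm}(v_1,\dots,v_q,0,\dots,0)=\pm\sum_{s_1,\dots,s_q\in\Sigma}\ \prod_j\chi_j(s_j)\cdot\E\prod_ju_0(Rv_j-s_jv_j).
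\]
A nonzero term requires $\langle s_iv_i,s_jv_j\rangle=\langle v_i,v_j\rangle+O(\varepsilon)$, which by (b) forces $s_1=\dots=s_q$. Each such term is positive. Hence the two full moments differ.

\emph{Part 2.} Define polynomials in the first $q$ coordinates by
\[
 a_1=\prod_{i\le q}x_i\prod_{i<k\le q}(x_k^2-x_i^2),\qquad a_j=\sum_{i\le q}x_i^{2j}\quad(2\le j\le q),\qquad h_j=x_ja_j .
\]
The family $h_1,\dots,h_q$ is twisted. Under permutations of these coordinates, $a_1$ is alternating and the other $a_j$ are symmetric. Averaging first over the permutations gives
\[
 Q(\Omega)=[h_1,\dots,h_q](\Omega)=\frac1{q!}\,\E\Big[\det(\Pi R\Omega)\prod_ja_j(R\omega_j)\Big],
\]
where $\Pi$ keeps the first $q$ rows. So $Q=0$ on $\cZ_m$.

We claim that $Q\ne0$. If $n=q$, then $q!\,Q(\Omega)=\det(\Omega)J(\Omega)$, where $J(\Omega)=\E[\det(R)\prod_ja_j(R\omega_j)]$. Vandermonde's formula gives $\det(x,\nabla a_2(x),\dots,\nabla a_q(x))=c\,a_1(x)$ with $c\neq0$. Apply the operator $\det(\omega_1,\nabla_{\omega_2},\dots,\nabla_{\omega_q})$ to $J$, and then set every $\omega_j$ equal to a unit vector $\omega$. The chain rule produces a second factor $\det R$, and the result is $c\,\E\,a_1(R\omega)^2\ne0$. So $Q\ne0$ when $n=q$. For general $n$, and $\Lambda\in\R^{q\times q}$ with columns $\lambda_j$, rotation invariance of $Z$ gives
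\begin{align}
 \E\,Q(Z\Lambda)=\E\prod_jh_j(Z\lambda_j). \label{eq:gaussbracket}
\end{align}
The right side involves only the first $q$ rows of $Z$, so it does not depend on $n$. It is nonzero for some $\Lambda$, by the case $n=q$ and Lemma~\ref{lem:gauss}. This proves the claim.

Now choose real radial $\phi_1,\dots,\phi_q\in C_c^\infty(\R^n)$, one after another, so that the functions $r^{\deg h_j}\widehat{\phi_j}(r)$ are linearly independent. Put
\[
 f_\pm=\phi_0\pm h_1(\partial)\phi_1+\sum_{j\ge2}h_j(\partial)\phi_j,
\]
where $\phi_0\in C_c^\infty(\R^n)$ is radial and large enough that $f_\pm\ge0$. Lemma~\ref{lem:twist} applies.

\emph{Part 3.} Let $q=d$, and take the polynomial $p$ from Lemma~\ref{lem:ledermann}. Write $p(G)=\sum_\gamma c_\gamma\prod_{i<j}G_{ij}^{\gamma_{ij}}$, and view each exponent $\gamma$ as a loopless multigraph on $\{1,\dots,d\}$. The set $\cP_m$ is preserved by $G\mapsto DGD$ for $D\in\cD$. Passing to a multihomogeneous component, we may thus assume that all $\gamma$ have the same degree sequence $(\ell_1,\dots,\ell_d)$. After multiplying $p$ by $\prod_{i<j}G_{ij}$, we may also assume that all $\gamma_{ij}\ge1$.

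Let $n$ be at least the total number of edges of these multigraphs, and give each edge $e$ of each $\gamma$ its own coordinate $x_e$. Put
\[
 h_1=\sum_\gamma c_\gamma\prod_{e\in\gamma,\ e\ni1}x_e,\qquad h_j=\sum_\gamma\ \prod_{e\in\gamma,\ e\ni j}x_e\quad(j\ge2).
\]
Every monomial is squarefree, so $h_j\in H_{\ell_j}$. The family is twisted: let $\sigma_j$ negate the coordinate of one edge joining $1$ and $j$ in each $\gamma$. Expand the right side of~\eqref{eq:gaussbracket}, choosing a multigraph $\gamma^{(j)}$ in the $j$-th factor. If $\gamma^{(i)}\ne\gamma^{(j)}$, then the row of $Z$ indexed by an edge of $\gamma^{(i)}$ joining $i$ and $j$ occurs exactly once, and the term has mean zero. If all choices agree, each edge joining $i$ and $j$ contributes $\langle\lambda_i,\lambda_j\rangle$. Therefore
\[
 \E\,Q(Z\Lambda)=p(\Lambda^\top\Lambda)
\]
for $\Lambda$ with any number of rows. So $Q\ne0$, while $Q=0$ on $\cZ_m$ by Lemma~\ref{lem:gauss}. Let $f_j$ be the measure with density $h_j(x/j)$ on the sphere of radius $j$, and let $f_\pm=\pm f_1+f_2+\dots+f_d$. The radial profiles are multiples of the independent functions $B_{\ell_j,j}$ of~\eqref{eq:bessel}, so Lemma~\ref{lem:twist} applies.

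\emph{Part 4.} We use a Clifford system, as in~\cite{fkm}. Identify $\R^8$ with $\mathbb H^2$, and let $A_1,\dots,A_5$ be the symmetric traceless operators
\[
 \begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&z\\ \bar z&0\end{pmatrix}\quad(z=1,\mathbf i,\mathbf j,\mathbf k).
\]
They anticommute, square to $I$, and satisfy $A_1\cdots A_5=-I$. Let $h_j(x)=\langle x,A_jx\rangle\in H_2$ and $h=(h_1,\dots,h_5)$, and form $f_\pm$ on five spheres as in part~3. For $i\ne j$, the orthogonal map $\exp(tA_iA_j)$ rotates the pair $(h_i,h_j)$ through the angle $2t$ and fixes the other components. So every $U\in\SO(5)$ satisfies $Uh=h\circ\widetilde U$ for some $\widetilde U\in\SO(8)$. In particular the family is twisted. The operators $\Delta_{ij}$ commute with rotations, so
\[
 \Delta_{12}\Delta_{23}\Delta_{34}\Delta_{45}\Delta_{51}[h_1,\dots,h_5]=2^5\tr(A_1\cdots A_5)\ne0 .
\]
By Lemma~\ref{lem:twist}, the full fifth moments differ.

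For unit vectors $\theta_1,\dots,\theta_k$ in a common plane, consider the tensor
\[
 \Theta=\E_R\bigotimes_{a=1}^k h(R\theta_a)=\E_R\,\E_{U\sim\mathrm{Haar}(\SO(5))}\bigotimes_{a=1}^kUh(R\theta_a).
\]
Quadratic forms on a plane form a space of dimension three. For each $R$, the vectors $h(R\theta_a)$ therefore span at most three dimensions, and are fixed by a reflection of $\R^5$. The inner average can thus be taken over $\Or(5)$. So $\Theta$ is unchanged when $h_1$ is replaced by $-h_1$, and all projected moments of $f_\pm$ agree.

\emph{Part 5.} Let $h_1,\dots,h_5$ be a real basis of $H_2$ on $\R^3$, and let $Q(\Omega)=\det(h_i(\omega_j))_{i,j}$. This polynomial is nonzero. It vanishes on $\cZ_2$, because five quadratic forms are linearly dependent on any plane. It is $\Or(3)$-invariant, because $\SO(3)$ acts on $H_2$ with determinant one and $-I$ acts trivially. Let $\psi_j=B_{2,j}$, or let $\psi_1,\dots,\psi_5$ be five of the degree-two radial functions of the spherical Bessel model. For a permutation $\tau$ of $\{1,\dots,5\}$ and $\epsilon\in\{\pm1\}^5$, define
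\[
 \widehat{f_{\tau,\epsilon}}(r\theta)=\sum_{j=1}^5\epsilon_j\psi_j(r)h_{\tau(j)}(\theta).
\]
Take the uniform mixtures over $\operatorname{sgn}(\tau)\prod_j\epsilon_j=1$ and over $\operatorname{sgn}(\tau)\prod_j\epsilon_j=-1$. In the difference of their full moments, the sum over $\epsilon$ removes every term in which some index $j$ is absent. So the difference is zero below order five. At order five, the sum over $\tau$ makes it a positive multiple of $\det(\psi_i(r_j))_{i,j}\,Q(\theta_1,\dots,\theta_5)$. This function is nonzero and vanishes on $\cZ_2$.
\end{proof}

\subsection{Constructive recovery in a separated model}

In a separated model, the lifting reduces to independent linear systems. Fix degrees $\boldsymbol\ell=(\ell_1,\dots,\ell_d)$, and let $\Gamma(\boldsymbol\ell)$ be the set of loopless multigraphs with this degree sequence. For $\gamma\in\Gamma(\boldsymbol\ell)$, put
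\[
 K_\gamma=(\pi_{\ell_1}\otimes\dots\otimes\pi_{\ell_d})\prod_{i<j}\langle\theta_i,\theta_j\rangle^{\gamma_{ij}} .
\]

\begin{lem}\label{lem:algorithm}
Let $d\le d_*(m)$ and $Q=[h_{\ell_1s_1},\dots,h_{\ell_ds_d}]$. There are coefficients $b_\gamma$ such that $\sum_\gamma b_\gamma K_\gamma=Q$ on $\iota(S^{m-1})^d$. For any such coefficients, the identity holds on all of $(S^{n-1})^d$.
\end{lem}

\begin{proof}
By the first fundamental theorem for $\Or(n)$, $Q$ is a combination of monomials in the $\langle\omega_i,\omega_j\rangle$ of multidegree $\boldsymbol\ell$. The projection $\pi_{\ell_1}\otimes\dots\otimes\pi_{\ell_d}$ fixes $Q$. It annihilates each monomial containing a factor $|\omega_j|^2$, since on the sphere that monomial has degree less than $\ell_j$ in $\theta_j$. So $Q$ lies in the span of the $K_\gamma$. The second claim is Lemma~\ref{lem:harmonic}, applied to $Q-\sum_\gamma b_\gamma K_\gamma$.
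\end{proof}

\begin{algorithm}[ht]
\caption{Lifting a projected moment of order $d\le d_*(m)$}\label{alg:lift}
\textbf{Input:} A separated model~\eqref{eq:separated} and the projected moment $\Mp{d}{f}$.\\
\textbf{Output:} The full moment $\Mf{d}{f}$.\\
\textbf{Procedure:}
\begin{enumerate}
\item Compute filters $\alpha_{\ell s}$ dual to the radial functions $\psi_{\ell s}$.
\item For each choice of $(\ell_j,s_j)_{j\le d}$, apply $\alpha_{\ell_js_j}$ to $\Mp{d}{f}(r_1\theta_1,\dots,r_d\theta_d)$ in the variable $r_j$, for every $j$. This gives $Q=[h_{\ell_1s_1},\dots,h_{\ell_ds_d}]$ on $\iota(S^{m-1})^d$.
\item Solve $\sum_{\gamma\in\Gamma(\boldsymbol\ell)}b_\gamma K_\gamma=Q$ on that set. By Lemma~\ref{lem:algorithm}, the left side equals $Q$ everywhere.
\item Return the sum~\eqref{eq:assemble}.
\end{enumerate}
\end{algorithm}

\paragraph{Computational cost.}
For $d\ge3$, the $d$ degree constraints on $\gamma$ are linearly independent. Each system in Algorithm~\ref{alg:lift} therefore has at most $(L+1)^{d(d-3)/2}$ unknowns. Its matrix depends only on $n$, $m$ and $\boldsymbol\ell$, and can be precomputed. For $d=3$ there is at most one unknown. When also $(n,m)=(3,2)$, step~3 is a division by a nonzero constant of Clebsch--Gordan type. This is the device used for isolating shells in~\cite[Lemma~3.3]{provable}, and we claim no novelty for that special case. From $d=4$ on, a single block can contain many invariants, and it is Lemma~\ref{lem:harmonic} that separates them.

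\section{Discussion and outlook}

The condition $d\le m$ of~\cite{bbe} is exact for unrestricted objects. However, between the orders $m$ and $d_*(m)$, information is lost only because a slice confuses radial with angular dependence. That confusion disappears when the radii form a null set, or when the angular degrees have independent radial profiles. Above $d_*(m)$ a second, purely angular obstruction appears. It comes from the polynomial identities of factor analysis, beginning with the tetrad for $m=1$ and the pentad for $m=2$; see~\cite{dss}.

Several questions remain. First, $d_*(m)$ is optimal as a bound independent of $n$, but a larger order may be liftable when $n$ is close to $m$. For cryo-EM, our counterexample at order five is a mixture. It rules out any linear lifting, but we do not know whether two single radially singular volumes can behave in the same way. Second, our results concern exact moments. Proposition~\ref{prop:propagation} uses analytic continuation, and the dual filters may be badly conditioned, so no uniform stability is claimed. Finally, like~\cite{bbe}, we rely on uniformly distributed orientations.

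\begin{thebibliography}{99}

\bibitem{bbe}
A.~Balanov, T.~Bendory, and D.~Edidin.
Group-invariant moments under tomographic projections.
\emph{arXiv:2604.08330}, 2026.

\bibitem{provable}
A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon.
Provable method of moments for cryo-EM.
\emph{arXiv:2610.17892}, 2026.

\bibitem{bandeira}
A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein.
Estimation under group actions: recovering orbits from invariants.
\emph{Applied and Computational Harmonic Analysis}, 66:236--319, 2023.

\bibitem{spherical}
T.~Bendory, D.~Edidin, J.~Katz, and S.~Kreymer.
Orbit recovery for spherical functions.
\emph{arXiv:2508.02674}, 2025.

\bibitem{sparse}
T.~Bendory, Y.~Khoo, J.~Kileel, O.~Mickelin, and A.~Singer.
Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms.
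\emph{Proceedings of the National Academy of Sciences}, 120(18), 2023.

\bibitem{cfi}
J.-Y. Cai, M.~F\"urer, and N.~Immerman.
An optimal lower bound on the number of variables for graph identification.
\emph{Combinatorica}, 12:389--410, 1992.

\bibitem{dss}
M.~Drton, B.~Sturmfels, and S.~Sullivant.
Algebraic factor analysis: tetrads, pentads and beyond.
\emph{Probability Theory and Related Fields}, 138:463--493, 2007.

\bibitem{fan}
Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang, and S.~Xu.
Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM.
\emph{Annals of Statistics}, 52(1), 2024.

\bibitem{fkm}
D.~Ferus, H.~Karcher, and H.-F. M\"unzner.
Cliffordalgebren und neue isoparametrische Hyperfl\"achen.
\emph{Mathematische Zeitschrift}, 177:479--502, 1981.

\bibitem{hmr}
H.~Hedenmalm and A.~Montes-Rodr\'iguez.
Heisenberg uniqueness pairs and the Klein--Gordon equation.
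\emph{Annals of Mathematics}, 173:1507--1527, 2011.

\bibitem{kam}
Z.~Kam.
The reconstruction of structure from electron micrographs of randomly oriented particles.
\emph{Journal of Theoretical Biology}, 82(1):15--39, 1980.

\bibitem{ledermann}
W.~Ledermann.
On the rank of the reduced correlational matrix in multiple-factor analysis.
\emph{Psychometrika}, 2:85--93, 1937.

\bibitem{levin}
E.~Levin, T.~Bendory, N.~Boumal, J.~Kileel, and A.~Singer.
3D ab initio modeling in cryo-EM by autocorrelation analysis.
In \emph{IEEE International Symposium on Biomedical Imaging}, pages 1569--1573, 2018.

\end{thebibliography}
\end{document}
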